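# A complexity trichotomy for the index of stationary points in smooth and affine min-max-min problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Homotopy methods for min-max-min problems reach a generalized KKT point, and it has been asked what more can be guaranteed about this point. We classify the possible guarantees for two families of problems on a cube.

The first family consists of smooth objectives in a fixed dimension $n\ge2$, with Lipschitz Hessian, outward gradient on the boundary, and accuracy given in binary. For every closed necessary condition on the Hessian, finding an approximate stationary point that approximately satisfies it is CLS-complete if the condition is vacuous, SOPL-complete if it excludes some matrices but none of positive determinant, and PLS-complete otherwise. In particular, in even dimension it is as hard to avoid local maxima as to find a second-order stationary point.

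The second family consists of max-min objectives with explicit affine pieces, in variable dimension and with exact solutions. The same trichotomy holds for every set of admitted indices containing $0$, degenerate KKT points being always admitted. Hence, unless PLS $\subseteq$ PPADS, evenness of the index is the strongest condition of these kinds that oriented path following with polynomial-time pivots can ensure wherever a path terminates.

**Keywords** Min-max-min problem · Aggregate function · Homotopy method · Morse index · Total search problem

## 1 Introduction

We study the min-max-min problem

$$\min_{x\in Q}\Big\{f(x)=\max_{1\le i\le m}\ \min_{1\le j\le l_i}f_{ij}(x)\Big\},\qquad Q=[-1,1]^n. \tag{1.1}$$

Functions of this form occur as objectives and constraints in engineering design [13, 18]. They are nonsmooth and nonconvex already for affine pieces, while a single smooth piece gives the general smooth problem.

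In [7, 20], globally convergent homotopies were constructed for smooth nonconvex programs. In [23], max-min functions were treated through a twice aggregate function. In [22], Xiong and Yu added a deformation of the feasible set, which dispenses with the normal cone condition and with an interior starting point.

All these methods deliver stationary points. Remark 1 of [22] asks whether a homotopy can be made to reach a minimum. As a first step, Proposition 4.2 there excludes a maximum under an additional curvature hypothesis, whose removal is proposed as future work.

One restriction on the end point is classical. Homotopy paths carry an orientation [2, 3], so the Hessian determinant is positive at a nondegenerate point where a path arrives. In other words, the Morse index is even. Can a better designed path, perhaps with auxiliary variables and higher derivatives, ensure more?

The theory of total search problems makes this question precise [17]. Path following corresponds to the class PPAD if any end of a path is accepted, and to PPADS if only arriving ends are accepted. Descent corresponds to PLS.

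In [5], Fearnley, Goldberg, Hollender and Savani proved that finding a KKT point on a square is complete for $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$. In [6], they extended this to quadratic programs. In [11], the problem on an unbounded domain was shown to be PLS-complete. In [14], Kontogiannis, Panageas and Pollatos proved that finding a second-order stationary point on a square is PLS-complete. In [15], a positive index requirement was shown to make the Nash equilibrium problem PPADS-complete. In [8], the class SOPL was identified with $\mathrm{PLS}\cap\mathrm{PPADS}$.

Thus the two extreme requirements on the Hessian are understood: none at all [5], and positive semidefiniteness [14]. In this paper we settle all closed requirements between them, and the corresponding question for (1.1) with affine pieces. The hypotheses are in Definitions 2.2 and 2.3, and the outcome is as follows.

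| Nondegenerate points that are excluded | Complexity |
|---|---|
| none | CLS-complete |
| some, all of odd index | SOPL-complete |
| at least one of even index | PLS-complete |

Excluding an arbitrarily small neighborhood of one Hessian of positive even index already has the full cost of local search. The affine version involves no circuits, and its lower bounds hold with $l_i\le2$.

The main tool is a removal lemma: any collection of critical points of total degree zero can be replaced by critical points that are PLS-hard to find. Its proof combines a variant of the labyrinth of [5, 11] with disjoint transversal discs in the manner of Wilson [21] and a normal form akin to the wrinkles of Eliashberg and Mishachev [4]. The passage to affine data adapts the local concave pieces and the backpropagation argument of [6].

Section 2 contains the definitions. Section 3 states the theorems and proves the upper bounds. Sections 4 and 5 prove the lower bounds. Section 6 gives a path that ends at a local maximum and discusses the scope of the results, and Section 7 concludes.

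### 1.1 Notation

We write $f_i=\min_jf_{ij}$ and $l=\max_il_i$, and call $f_i$ a *clause*. A piece is *active* at $x$ if $f_{ij}(x)=f_i(x)=f(x)$. The bounds defining $Q$ are $c_\beta(x)=e_\beta^Tx-1\le0$, where $e_\beta$ runs over the signed unit vectors. Norms without subscript are Euclidean or spectral. The Brouwer degree of $\nabla F$ on $W$ at $0$ is $\deg(F,W)$.

A *spline* is a function built by sums, products and compositions from rational polynomials and univariate $C^4$ piecewise polynomials with finitely many rational knots and rational coefficients. One example is the step $\sigma$, equal to $0$ for $s\le0$ and to $1$ for $s\ge1$, with $\sigma'(s)=630s^4(1-s)^4\le3$ in between. For a compact subset of an open set there is a *cutoff*: a spline with values in $[0,1]$, equal to $1$ near the first set and compactly supported in the second.

## 2 Preliminaries

Suppose first that $f_{ij}(x)=a_{ij}^Tx+b_{ij}$.

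**Definition 2.1** A point $x\in Q$ is a *generalized KKT point* if there are multipliers $w_{ij}\ge0$ on the active pieces and $y_\beta\ge0$ on the active bounds with

$$\sum w_{ij}a_{ij}+\sum y_\beta e_\beta=0,\qquad \sum w_{ij}=1. \tag{2.1}$$

It is *nondegenerate* if the vectors $(a_{ij},1)$ and $(e_\beta,0)$ of the active pieces and bounds form a basis of $\mathbf R^{n+1}$ and all their multipliers are positive. Its *index* is then the number of active pieces minus the number of clauses containing them.

System (2.1) is the KKT system of [22] for our feasible set. The index comes from nonsmooth critical point theory, see [1, 12]. A nondegenerate point is a local minimum exactly when its index is $0$.

The twice aggregate function [22, 23] is

$$f(x,t)=t\ln\sum_i\Big(\sum_je^{-f_{ij}(x)/t}\Big)^{-1}.$$

For weights $w_{ij}\ge0$ of sum $1$, put $\delta_i=\sum_jw_{ij}$. For $d\in\mathbf R^n$, put $u_{ij}=a_{ij}^Td$, $u_i=\sum_jw_{ij}u_{ij}/\delta_i$ and $u=\sum w_{ij}u_{ij}$. Omitting clauses with $\delta_i=0$, define

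$$q_w(d)=\sum_i\delta_i(u_i-u)^2-\sum_{i,j}w_{ij}(u_{ij}-u_i)^2 .$$

This form is Lipschitz in $w$ for the $1$-norm, with constant $O(\max\|a_{ij}\|^2)$.

**Lemma 2.1** *For affine pieces the following hold.*

1. *$|f(x,t)-f(x)|\le t\ln(ml)$.*
2. *There are weights $w=w(x,t)$ such that $\nabla_xf(x,t)=\sum w_{ij}a_{ij}$ and $t\nabla_x^2f(x,t)$ is the matrix of $q_w$. If $f_{ij}(x)-f_i(x)\ge\tau$ or $f(x)-f_i(x)\ge\tau$, then $w_{ij}\le le^{-\tau/t}$.*
3. *Let $w$ be the multipliers of a nondegenerate point of index $k$. For any positive numbers $\alpha_\beta$ attached to the active bounds, the form $q_w(d)+\sum\alpha_\beta(e_\beta^Td)^2$ is nonsingular and has $k$ negative eigenvalues.*

*Proof* The $i$th term of the outer sum lies between $e^{f_i/t}/l$ and $e^{f_i/t}$, which gives (1). Differentiation gives (2) with $w_{ij}=\delta_i\eta_{ij}$. Here $\delta_i$ is the share of the $i$th term in the outer sum, and $\eta_{ij}$ is the share of $e^{-f_{ij}/t}$ in the inner sum; compare [22, (4.6)].

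For (3), nondegeneracy says that the active $u_{ij}$, taken modulo a common constant, and the active $e_\beta^Td$ are linear coordinates on $\mathbf R^n$. Split them into the means $u_i$ modulo a constant, the deviations $u_{ij}-u_i$, and the $e_\beta^Td$. The form is the direct sum of a positive, a negative and a positive definite form on these three spaces. The second space has dimension $k$. □

We use two standard kinds of instances, with $N$ given in binary.

- An *Iter instance* is a circuit $C:\{1,\dots,N\}\to\{1,\dots,N\}$ with $C(1)>1$. A node $v$ is *live* if $C(v)>v$. A solution is a live $v$ such that $C(v)$ is not live.
- A *line instance* is a directed graph on $\{0,\dots,N-1\}$ with in- and out-degrees at most $1$, given by successor and predecessor circuits, in which $0$ is a source. *Sink-of-Line* asks for a sink. *End-of-Line* asks for a sink or another source.

A problem belongs to PLS, PPADS or PPAD if it reduces in polynomial time to Iter, Sink-of-Line or End-of-Line, respectively. By [5, 8], solving either a given Iter instance or a given line instance is CLS-complete with End-of-Line, and SOPL-complete with Sink-of-Line. By padding, the two instances have the same $N$.

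**Definition 2.2** Let $\mathcal T$ be a closed set of symmetric $n\times n$ matrices that contains the positive semidefinite ones. An instance of $\mathrm{Crit}(n,\mathcal T)$ consists of rationals $0<\varepsilon\le1\le L$ in binary and a polynomial-time program that evaluates $f,\nabla f,\nabla^2f$ on $Q$ to any number of digits. It is promised that these are bounded by $L$, that $\nabla^2f$ is $L$-Lipschitz, and that $x^T\nabla f(x)\ge\varepsilon$ on $\partial Q$. The task is to find a rational $x\in Q$ with

$$\|\nabla f(x)\|\le\varepsilon,\qquad \operatorname{dist}(\nabla^2f(x),\mathcal T)\le\varepsilon .$$

**Definition 2.3** Let $0\in S\subseteq\mathbf N=\{0,1,\dots\}$. An instance of $\mathrm{Aff}(S)$ is a problem (1.1) of any dimension with rational affine pieces. The task is to find a rational generalized KKT point that is degenerate or has its index in $S$.

## 3 The trichotomy and its upper bounds

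**Theorem 3.1** *Fix $n\ge2$ and $\mathcal T$ as in Definition 2.2. Then $\mathrm{Crit}(n,\mathcal T)$ is*

1. *CLS-complete if $\mathcal T$ contains all symmetric matrices;*
2. *SOPL-complete if $\mathcal T$ omits some symmetric matrix, but none of positive determinant;*
3. *PLS-complete if $\mathcal T$ omits a symmetric matrix of positive determinant.*

**Theorem 3.2** *Fix $S\subseteq\mathbf N$ with $0\in S$. Then $\mathrm{Aff}(S)$ is*

1. *CLS-complete if $S=\mathbf N$;*
2. *SOPL-complete if $S\neq\mathbf N$ and $S$ contains all even numbers;*
3. *PLS-complete if $S$ omits an even number.*

*The lower bounds hold for instances with all $l_i\le2$.*

For example, the condition $\lambda_{\max}(\nabla^2f)\ge0$ only excludes nondegenerate local maxima. It gives a PLS-complete problem for even $n$ and an SOPL-complete problem for odd $n\ge3$. The condition $\operatorname{tr}\nabla^2f\ge0$ gives a PLS-complete problem for every $n\ge2$.

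### 3.1 Path following

**Lemma 3.1** *Even when $n$ is part of the input, $\mathrm{Crit}(n,\mathcal T)$ is in PPAD if $\mathcal T$ contains all symmetric matrices. It is in PPADS if $\mathcal T$ contains those of positive determinant.*

*Proof* Choose $h$ with $1/h$ an integer and $3nLh<\varepsilon$. Give $Q\times[0,1]$ the Kuhn triangulation with mesh $h$ in $x$ and one layer in $t$. Let $H$ be the piecewise affine map with vertex values $H(x,1)=x$ and $H(x,0)=\nabla f(x)$, the latter computed within $h^2$. The boundary promise gives $x^TH(x,t)>0$ for $x\in\partial Q$.

For infinitesimal $\delta>0$, the set $H^{-1}(\delta,\delta^2,\dots,\delta^n)$ is therefore a union of disjoint polygonal paths and cycles that miss the sides. Exactly one end lies at $t=1$, and lexicographic pivots are computable in polynomial time. By [3], the paths can be oriented consistently so that the end at $t=1$ is a source, and an end at $t=0$ is a sink exactly when the linear part $J$ of $H(\cdot,0)$ there has positive determinant.

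Let $x$ be a vertex of the $n$-simplex at an end with $t=0$. This simplex contains a zero of $H$, so $\|\nabla f(x)\|<\varepsilon$. The columns of $J$ are difference quotients along the axes, so $\|J-\nabla^2f(x)\|\le3nLh<\varepsilon$.

Suppose $\det J>0\ge\det\nabla^2f(x)$. The segment between these matrices contains a singular matrix, so $\nabla^2f(x)$ has an eigenvalue of modulus less than $\varepsilon$. It is thus within $\varepsilon$ of a singular symmetric matrix. Such a matrix is a limit of symmetric matrices of positive determinant, and so lies in $\mathcal T$. □

**Lemma 3.2** *$\mathrm{Aff}(\mathbf N)$ is in PPAD, and $\mathrm{Aff}(2\mathbf N)$ is in PPADS.*

*Proof* Let $s$ be the input size. Take $\tau=2^{-p(s)}$ for a sufficiently large polynomial $p$, and put $t=\tau^2$ and $M=2+2\max\|a_{ij}\|_1$. Below, $\mathrm{poly}(s)$ does not depend on $p$. Define

$$\Phi(x)=f(x,t)+Mt\sum_\beta\ln\big(1+e^{c_\beta(x)/t}\big).$$

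With $y_\beta=M/(1+e^{-c_\beta/t})$ we have $\nabla\Phi=\sum w_{ij}a_{ij}+\sum y_\beta e_\beta$ and

$$t\,d^T\nabla^2\Phi\,d=q_w(d)+\sum y_\beta(1-y_\beta/M)(e_\beta^Td)^2. \tag{3.1}$$

On $\partial(2Q)$ we have $x^T\nabla\Phi\ge2$. Lemma 3.1, applied to $\Phi(2x)$, gives $\tilde x$ with $\|\nabla\Phi(\tilde x)\|\le\tau$. In the PPADS case, $\nabla^2\Phi(\tilde x)$ is also within $\tau$ of a matrix of nonnegative determinant. The choice of $M$ forces $c_\beta(\tilde x)\le\tau$ for all $\beta$.

Let $\mathcal A$ be the set of pieces with $f_{ij}-f_i\le\tau$ and $f-f_i\le\tau$ at $\tilde x$. Let $\mathcal B$ be the set of bounds with $c_\beta(\tilde x)\ge-\tau$, and let $j(i)$ attain $f_i(\tilde x)$. Form the following linear system in $(x,v,w,y)$:

- $f_{ij}(x)=v$ on $\mathcal A$, and $f_{ij}(x)\ge v$ in all clauses that meet $\mathcal A$;
- $f_{i,j(i)}(x)\le v$ for all $i$;
- $x\in Q$, and $c_\beta(x)=0$ on $\mathcal B$;
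- (2.1), with nonnegative multipliers supported on $\mathcal A$ and $\mathcal B$.

By Lemma 2.1, the data at $\tilde x$ satisfy it up to $2\tau$. Its size is $\mathrm{poly}(s)$, so it has an exact solution within $2^{\mathrm{poly}(s)}\tau$ of these data [19, Chaps. 10 and 13]. Compute any solution $(x^*,v^*,w^*,y^*)$. Then $x^*$ is a generalized KKT point at which $\mathcal A$ and $\mathcal B$ are active.

Suppose $x^*$ is nondegenerate of index $k$. Its multipliers are unique and positive, so $\mathcal A$ and $\mathcal B$ are its full active sets, and the system has only one solution. Hence (3.1) at $\tilde x$ is within $2^{\mathrm{poly}(s)}\tau$ of the same expression formed with $(w^*,y^*)$.

On $\mathcal B$ we have $0<y_\beta^*<M$. By Lemma 2.1(3), the latter form is nonsingular with $k$ negative eigenvalues. Being rational of size $\mathrm{poly}(s)$, it has eigenvalues of modulus at least $2^{-\mathrm{poly}(s)}$. So $\nabla^2\Phi(\tilde x)$ has $k$ negative eigenvalues and none in $[-1,1]$. In the PPADS case, $k$ must be even. □

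### 3.2 Descent

**Lemma 3.3** *All problems $\mathrm{Crit}(n,\mathcal T)$ and $\mathrm{Aff}(S)$ are in PLS.*

*Proof* By [14, Theorem 7.1], PLS contains the problem of finding a point of a polytope at which the projected gradient has norm at most $\varepsilon_G$ and the Hessian is at least $-\varepsilon_H$ on the null space of the active constraints. Take $\varepsilon_G=\varepsilon/(4n)$ and $\varepsilon_H=\varepsilon$. An active projection or an active bound would give $x'\in\partial Q$ with $x'^T\nabla f(x')\le2\sqrt n\,\varepsilon_G<\varepsilon$. So neither occurs, and the point solves $\mathrm{Crit}(n,\mathcal T)$.

For $\mathrm{Aff}(S)$, search over the selections $\pi$ of one piece from each clause. The cost of $\pi$ is the value $v(\pi)=\min_Q\max_if_{i,\pi(i)}$ of a linear program, attained at a computed point $x_\pi$. The neighbor $\pi'$ selects minimal pieces at $x_\pi$, so that $v(\pi')\le f(x_\pi)\le v(\pi)$.

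At a local optimum equality holds, and $x_\pi$ is optimal for $\pi'$. Duality gives (2.1) with multipliers on at most one piece of each clause. If $x_\pi$ is nondegenerate, its index is therefore $0$. □

## 4 Lower bounds for smooth objectives

We say that a rational point *yields* a solution if a solution can be computed from it in polynomial time.

### 4.1 A periodic family with descending critical values

The minimum of a periodic family of functions cannot decrease forever. The next lemma constructs a family in which all critical values decrease, except at times that reveal a solution of Iter.

**Lemma 4.1** *Given an Iter instance, put $T=2N+4$ and $R=8(10N+20)^2$. There is a $C^4$ function $E(u,s)$ with the following properties.*

1. *$E$ is $T$-periodic in $s$, $|E|\le R$, and $E=0$ if $s\in T\mathbf Z$ or $|u|\ge R$.*
2. *Its derivatives up to order $3$ are bounded by $N^{O(1)}$. They and $E$ are computable in polynomial time from $O(1)$ values of $C$.*
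3. *For $G=u^2+E$, at each point either $|G_u|\ge1$, or $G_s\le-1/T$, or $\lfloor s\rfloor$ yields a solution.*

*Proof* Consider sequences $a:\mathbf Z\to\mathbf Z$. Call a move $a\to a'$ *admissible* if, whenever $a'(j)>a(j)$, both sequences are strictly increasing on $\{j-5,\dots,j+5\}$ or both are strictly decreasing there. A move that only lowers entries is admissible. We pass from $j^2$ to $j^2+1$ in $T$ moves.

Add a live node $0$ with $C(0)=1$, and put $\mu=10N+20$ and $D=2\mu^2$. Give node $v$ the block $B_v=-\mu+10v+\{1,\dots,10\}$, and let $B_v^-$ be its first half. All blocks lie in $j\le-10$. For a set $X$ put $a_X(j)=j^2+1-D\,\mathbf 1_X(j)$. Define

$$X_k=\bigcup_{v\ge k,\ v\text{ live}}B_v^-,\qquad Y_k=X_{k+1}\cup B_k\cup\bigcup_{k<v<C(k),\ v\text{ not live}}B_v\quad(k\text{ live}),$$

and put $Y_k=X_{k+1}$ if $k$ is not live. Since $X_k\subseteq Y_k$, the move $a_{X_k}\to a_{Y_k}$ is admissible.

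Now let $k$ and $C(k)$ be live, and consider $a_{Y_k}\to a_{X_{k+1}}$. For $j<0$, a sequence $a_X$ fails to decrease from $j$ to $j+1$ only if $j\in X$ and $j+1\notin X$. Every full block in $Y_k$ is followed by a block whose first half is in $Y_k$. Thus, for both sequences, such a failure occurs only between the two middle entries of a live block $B_v$ with $v>k$.

The raised entries lie outside these blocks, so their windows never contain both middle entries. Hence the move is admissible. If $k$ is not live, the move changes nothing. So it is admissible unless $k$ is a solution.

To begin, put $q=-\mu+5$ and $a_0(j)=j^2$. Let $a_1(j)=j$ for $q\le j<0$ and $a_1(j)=j^2$ otherwise. Let $a_2=a_1+D\,\mathbf 1_{\{|j-q|\ge5\}}$. Both $a_1$ and $a_2$ decrease strictly up to $q$ and increase strictly afterwards, so $a_1\to a_2$ is admissible. Moreover $a_1\le a_0$. Also $a_{Y_0}\le a_2$, because $a_1(j)\ge j^2+1-D$ and $\{|j-q|\le4\}\subset B_0$. The required list $a_0,\dots,a_T$ is

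$$a_0,\ a_1,\ a_2,\ a_{Y_0},\ a_{X_1},\ a_{Y_1},\ \dots,\ a_{Y_N},\ a_{X_{N+1}}=a_0+1 .$$

Let $B\ge0$ be the centered quintic B-spline, supported in $[-3,3]$. It satisfies $\sum_jB(u-j)=1$ and $\sum_jj^2B(u-j)=u^2+\frac12$. The derivative of $\sum_ja(j)B(u-j)$ is a convex combination of the differences $a(j+1)-a(j)$ with $j,j+1\in(u-3,u+3)$. For $0\le i<T$ and $i\le s\le i+1$ put

$$E_0(u,s)=\sum_j\Big(a_i(j)+\sigma(s-i)\big(a_{i+1}(j)-a_i(j)\big)-j^2\Big)B(u-j)-\frac sT .$$

This vanishes at $s=0$ and $s=T$, and it extends periodically as a $C^4$ function.

If $\partial_sE_0>-1/T$, then some entry $j$ with $|u-j|<3$ is raised. If the move is admissible, all the differences that enter $\partial_u(u^2+E_0)$ are then nonzero integers of one sign. This proves (3) for $E_0$.

Finally, $|E_0|\le D+1$, and $\partial_uE_0=0$ for $|u|\ge\mu+3$. Put $E=\sigma\big(2-|u|/(2D)\big)E_0$. Then $E=E_0$ for $|u|\le2D$, while $|G_u|\ge4D-3$ elsewhere. Properties (1) and (2) can be read from the formulas. □

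### 4.2 Removing critical points of total degree zero

In this subsection $n\ge2$, the set $W\subset\mathbf R^n$ is bounded, open and connected, and $F$ is a fixed spline. We assume that $F$ has no critical point on $\partial W$ and that $\deg(F,W)=0$.

**Lemma 4.2** *There are a $C^3$ function $F_2$, equal to $F$ outside a compact subset of $W$, and finitely many $C^3$ charts $\Psi_j=(y,z):U_j\to\mathbf R^{n-1}\times\mathbf R$ with disjoint domains in $W$ and images containing $\{0\}\times[0,1]$, such that*

$$F_2=\Lambda_j\circ\Psi_j\ \text{ on }U_j,\qquad \Lambda_j(y,z)=\varphi_j(z)+\sum_{i=1}^{n-1}\pm y_i^2,\qquad \varphi_j'(0),\ \varphi_j'(1)>0,$$

*and every critical point of $F_2$ in $W$ lies in some $\Psi_j^{-1}(\{0\}\times(0,1))$.*

*Proof* By Hopf's extension theorem [10, Chap. 5], there is a nowhere vanishing $C^3$ field $v$ on $W$ that equals $\nabla F$ outside a compact subset. The set $Z=\{\partial_vF\le0\}$ is compact. A *flow box* is a chart $(y,z)\in O\times(-2,2)$ in which $v$ is a positive constant multiple of $\partial_z$. Cover $Z$ by finitely many sets $D_i\times(-1,0)$, where $D_i$ is a closed disc in the base of a flow box.

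*Step 1: disjoint walls.* We choose pairwise disjoint closed discs $\Delta_\alpha\times\{z_\alpha\}$, with $0<z_\alpha<1$, such that the interiors of the $\Delta_\alpha$ chosen in box $i$ cover $D_i$.

Suppose this has been done for the earlier boxes. For $y\in D_i$, the segment $\{y\}\times[0,1]$ meets the earlier walls in finitely many points, since they are compact and transverse to $v$. So a small disc around $y$, placed at a suitable height, misses them. Take finitely many such discs covering $D_i$, and perturb their heights to be distinct.

Thicken the walls to disjoint compact sets $K_\alpha=\Delta_\alpha\times I_\alpha$ with $I_\alpha\subset(0,1)$. Choose a smooth $J_\alpha(y)\ge0$ that is positive exactly on the interior of $\Delta_\alpha$. Choose a smooth $\zeta_\alpha(z)$ of compact support in $(-2,2)$, with $\zeta_\alpha'=1$ on $[-1,0]$ and $\zeta_\alpha'\ge0$ outside $I_\alpha$. Put

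$$F_1=F+A\sum_\alpha J_\alpha\zeta_\alpha .$$

Outside $\bigcup K_\alpha$, the derivative of the sum along $v$ is nonnegative, and at points of $Z$ it is bounded below by a positive constant. Thus $\partial_vF_1>0$ outside $\bigcup K_\alpha$ when $A$ is large.

*Step 2: corrugation.* Give each $K_\alpha$ an open product neighborhood $V_\alpha=O_\alpha\times(z^-,z^+)$, and a smooth bump $\chi$ equal to $1$ near $\overline V_\alpha$. Choose the bumps with disjoint compact supports inside their flow boxes.

Let $\omega$ be smooth and $1$-periodic, with $\omega(u)=u$ for $|u|\le\frac14$. Let $c$ be smooth and $2$-periodic, with critical points only at the integers and with $c(u)=c(k)\pm(u-k)^2$ near each integer $k$. Applying $\omega$ coordinatewise, replace $F_1$ near $K_\alpha$ by

$$F_2(y,z)=F_1\big(y-\eta\chi\,\omega(y/\eta),\,z\big)+A'\eta\chi\sum_ic(y_i/\eta).$$

In $V_\alpha$ we have

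$$\partial_{y_i}F_2=\big(1-\omega'(y_i/\eta)\big)\partial_{y_i}F_1+A'c'(y_i/\eta).$$

The first term is bounded independently of $\eta$, and it vanishes when $y_i/\eta$ is within $\frac14$ of an integer. For large $A'$, the derivative therefore vanishes only when $y_i\in\eta\mathbf Z$.

With $A'$ fixed, $\partial_zF_2=\partial_zF_1+O(\eta)$. For small $\eta$ this is positive on the compact set $\operatorname{supp}\chi\setminus V_\alpha$.

All critical points thus lie on the finitely many segments $\{y^0\}\times(z^-,z^+)$ with $y^0\in O_\alpha\cap\eta\mathbf Z^{n-1}$. Near the closure of such a segment,

$$F_2=F_1(y^0,z)+\text{const}+\frac{A'}\eta\sum_i\pm(y_i-y_i^0)^2 ,$$

and $\partial_zF_1>0$ at its ends. An affine change of coordinates finishes the proof. □

**Lemma 4.3 (Removal)** *There is a constant $c$, depending on $F$ and $W$, such that every Iter instance gives a $C^4$ function $f$ with the following properties.*

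1. *$f=F$ outside a compact subset of $W$.*
2. *On $\overline W$, the function and its derivatives up to order $3$ are bounded by $N^c$. They are computable in polynomial time from $O(1)$ values of $C$.*
3. *Every rational $x\in\overline W$ with $\|\nabla f(x)\|<N^{-c}$ yields a solution.*

*Proof* We first make the fixed data computable. Choose a small rational $\rho>0$ such that $\Pi=[-\rho,\rho]^{n-1}\times[0,1]$ lies in every $\Psi_j(U_j)$, and $\varphi_j'>0$ on $[0,2\rho]\cup[1-2\rho,1]$. Take cutoffs $b_j$ for $\Psi_j^{-1}(\Pi)\subset U_j$ and $b_0$ for $\operatorname{supp}(F_2-F)\subset W$. Then

$$F_2=\Big(1-\sum_{j\ge1}b_j\Big)\big(F+b_0(F_2-F)\big)+\sum_{j\ge1}b_j\,\Lambda_j\circ\Psi_j .$$

On the right, replace $F_2-F$, $\Psi_j$ and $\varphi_j$ by rational polynomials that are $C^1$-close on the relevant compact sets. Keep the names $\Psi_j,\varphi_j,\Lambda_j$, and call the resulting spline $F_3$. Put $\Omega_j=\{x\in\operatorname{supp}b_j:\Psi_j(x)\in\Pi\}$. For a close enough approximation:

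- the sign condition on $\varphi_j'$ persists;
- $b_j=1$ near $\Omega_j$, and $D\Psi_j$ is nonsingular on $\Omega_j$;
- all critical points of $F_3$ in $\overline W$ are interior to $\bigcup\Omega_j$.

None of these data depends on the Iter instance.

Fix $j$, write $y=(y_1,y')$, and let $\epsilon=\pm1$ be the coefficient of $y_1^2$ in $\Lambda_j$. Let $b(y')$ be a cutoff for $\{0\}\subset(-\rho,\rho)^{n-2}$, with $b=1$ if $n=2$. Put $\theta(z)=\sigma\big((z-\rho)/(1-2\rho)\big)$ and

$$\Gamma_j(y,z)=\epsilon\eta^2\,b(y')\,E\big(y_1/\eta,\ -\epsilon MT\theta(z)\big).$$

Here $\eta$ is a small constant multiple of $1/R$, and the integer $M$ is a large constant multiple of $\eta^{-2}$. By Lemma 4.1(1), $\Gamma_j$ is supported in the interior of $\Pi$. Define

$$f=F_3+\sum_{j\ge1} b_j\,\Gamma_j\circ\Psi_j .$$

Properties (1) and (2) hold. Outside $\bigcup\Omega_j$, the gradient of $f$ is bounded below by a constant. It remains to examine $\Lambda_j+\Gamma_j$ on $\Pi$.

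If $y'$ is outside a fixed ball about $0$ on which $b=1$, the gradient in $y'$ has norm at least $2\|y'\|-\eta^2R\|\nabla b\|$. This is bounded below by a constant. Inside that ball,

$$\partial_{y_1}(\Lambda_j+\Gamma_j)=\epsilon\eta\,G_u,\qquad \partial_z(\Lambda_j+\Gamma_j)=\varphi_j'-\eta^2MT\theta'G_s .$$

If $|G_u|\ge1$, the first derivative has modulus at least $\eta$. If $G_s\le-1/T$, the second is at least $\varphi_j'+\eta^2M\theta'$. This exceeds a positive constant, because $\theta'\ge0$ everywhere and $\theta'$ has a positive minimum on $[2\rho,1-2\rho]$. In the remaining case, Lemma 4.1(3) gives a solution. □

### 4.3 Prescribing the remaining critical points

Put $P=[-\frac14,\frac14]^n$. Fix a spline $\psi$ with no critical point on $\partial P$ and with $\deg(\psi,\operatorname{int}P)=\pm1$. We distinguish two cases.

- **Degree $+1$.** The input is an Iter instance. The only *marked* point is $0$.
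- **Degree $-1$.** The input is an Iter instance and a line instance, and a sink also counts as a solution. The *marked* points are the points $(v,v,0,\dots,0)$ for the sources $v\ne0$.

**Proposition 4.1** *Let $n\ge2$ and $K=N+2$. In both cases one can construct in polynomial time a program for a $C^4$ function $f$ on $\mathbf R^n$ with the following properties, for a constant $c$.*

1. *On $[-K-1,K+1]^n$, the function and its derivatives up to order $3$ are bounded by $N^c$.*
2. *If $\|x\|_\infty=K$, then $x_i\partial_if\ge0$ for all $i$, and $\partial_if=\operatorname{sign}x_i$ when $|x_i|=K$.*
3. *$f(x)=\|p\|_1+\psi(x-p)$ on $p+P$ for every marked $p$.*
4. *Every rational $x$ outside these sets with $\|\nabla f(x)\|<N^{-c}$ yields a solution.*

*Proof* Let $\vartheta$ be an even spline with $\vartheta(u)=|u|$ for $|u|\ge\frac18$ and $\vartheta'(u)>0$ for $u>0$. Put $F_0(x)=\sum\vartheta(x_i)$. Its only critical point is $0$, of degree $1$. Consider the unit cubes $Q_p$ with centers $p\in\mathbf Z^n$. Near $Q_p$, the function $F_0-\|p\|_1$ depends, up to translation, only on the signs of the $p_i$. In the first case put $F=F_0$.

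In the second case, draw the line instance in the lattice plane of the first two coordinates. The arc $v\to w$ runs from $(v,v)$ along row $v$ to $(w,v)$, and then along column $w$ to $(w,w)$. Row $v$ carries only the arc leaving $v$, and column $w$ only the arc entering $w$. So each lattice edge carries at most one unit of flow, which is computable locally.

For each edge carrying flow, change $F_0$ in the ball of radius $\frac18$ about its midpoint. Create a pair of nondegenerate critical points of indices $0$ and $1$ there [16, Lemma 8.2]. By a compactly supported diffeomorphism of the ball, move the first into the interior of the head cube and the second into the interior of the tail cube.

These properties survive $C^2$-small perturbations, so the change can be taken to be a spline supported in the ball. Up to translation, finitely many such splines suffice. Call the result $F$.

In both cases $F$ has no critical point on the boundary of any cube, and

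$$\deg(F,\operatorname{int}Q_p)=\mathbf 1_{p=0}+\text{inflow}(p)-\text{outflow}(p).$$

This is $+1$ at sinks, equals the degree of $\psi$ at marked points, and is $0$ elsewhere.

Leave $F$ unchanged in the cubes of sinks and in cubes without critical points. In the other unmarked cubes, apply Lemma 4.3 to $\operatorname{int}Q_p$. In a marked cube, first use a cutoff supported in $\operatorname{int}Q_p$ to replace $F$ by $\|p\|_1+\psi(x-p)$ near $p+P$. Then apply Lemma 4.3 to $W=\operatorname{int}Q_p\setminus(p+P)$, which is connected and has degree $0$.

Up to translation and additive constants, only finitely many pairs $(F,W)$ occur, independently of the input. All four properties follow. □

*Proof of Theorem 3.1* The upper bounds are Lemmas 3.1 and 3.3.

The complement of $\mathcal T$ is open. It therefore contains a rational matrix $A$ with $\det A<0$ in case (2), and one with $\det A>0$ in case (3). Apply Proposition 4.1 with $\psi(x)=\frac12x^TAx$, whose degree is $\operatorname{sign}\det A$.

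The function $K^{-2}f(Kx)$ on $Q$ has the same Hessians as $f$. It satisfies the promises with $L=N^{O(1)}$ and any

$$\varepsilon<\min\{N^{-c}/K,\ \operatorname{dist}(A,\mathcal T)\}.$$

For an answer $x$, the point $Kx$ cannot lie in a marked set $p+P$, where the Hessian is $A$. So it yields a solution, which proves (2) and (3).

For (1), take any rational symmetric $A$ with $\det A<0$, and $\varepsilon<N^{-c}/K$. A point of a marked set now reveals a source other than $0$, which solves End-of-Line. □

## 5 Lower bounds for affine pieces

Fix $k\ge1$ and put $n=\max\{k,2\}$. The final instance will have many more than $n$ variables. Let $\ell_i(x)=x_i$ for $1\le i\le n$, let $\ell_0=-\sum x_i$, and put

$$\lambda=\max\{\min(\ell_0,\dots,\ell_k),\ \ell_{k+1},\dots,\ell_n\}.$$

The origin is a nondegenerate generalized KKT point of $\lambda$, of index $k$. Let $\gamma\in(0,1)$ be a rational lower bound for the distance from $0$ to the facets of the simplex $\operatorname{conv}\{\nabla\ell_i\}$, and put $\xi=\gamma/800$.

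If $\|x\|_\infty\ge\frac1{16}$, some $\ell_i(x)$ differs from $\lambda(x)$ by at least $\frac1{32}$. Let $\Sigma(x)$ be the facet that omits this $\nabla\ell_i$.

The aggregate $\lambda(\cdot,t)$ is stationary exactly when all its weights are $1/(n+1)$. This means $\ell_0=\dots=\ell_k$ and $\ell_0-\ell_i=2t\ln(k+1)$ for $i>k$. These equations determine a single point, of norm $O(t)$. By Lemma 2.1(3), it is nondegenerate of Morse index $k$.

Take $t$ small, and approximate $\lambda(\cdot,t)$ in $C^1(P)$ by a rational polynomial $\psi$. By Lemma 2.1, we can arrange that $\psi$ has degree $(-1)^k$ on $P$ and that, for $x\in P$,

$$|\psi(x)-\lambda(x)|\le\xi,\qquad \operatorname{dist}(\nabla\psi(x),\Sigma(x))\le\gamma/8\quad\text{if }\|x\|_\infty\ge\tfrac1{16}. \tag{5.1}$$

Let $f,K,c$ be given by Proposition 4.1 for this $\psi$, with $c$ an integer. Put $\kappa=\min\{N^{-c},\gamma\}/16$.

### 5.1 A piecewise affine program

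A *program* is a list of gates $z_r=\max(u_r,u_r')$ or $z_r=\min(u_r,u_r')$. The inputs $u_r,u_r'$ are rational affine functions of $x$ and of earlier gates, and the outputs are affine functions of $x$ and the gates. The program is *monotone* if all coefficients of gates in these functions are nonnegative.

A gate is *tied* at $x$ if its inputs are equal. A *derivative* at $x$ is obtained by replacing each gate with a convex combination of the inputs that attain its value, and applying the chain rule.

**Lemma 5.1** *Cover $[-K,K]^n$ by a grid of cubes of side $h$. Suppose a polynomial-time rule assigns to each cube a list of affine functions with dyadic coefficients. Then one can construct a monotone program of polynomial size with the following properties on the cube with center $q$.*

1. *Some $2n$ of its outputs are the numbers $\pm(x_i-q_i)/h$, in some order.*
2. *If $\|x-q\|_\infty\le7h/16$, no gate is tied and the other outputs are the assigned functions.*

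*Proof* Extend the grid to $2^b$ cells in each direction, and rescale a coordinate to $y_0\in[0,1]$. Put $y_{r+1}=\min(2y_r,2-2y_r)$ for $r<b$. Then $y_b$ maps each cell affinely onto $[0,1]$, so $\pm(y_b-\frac12)$ gives (1).

Let $\operatorname{clip}(u)=\max(0,\min(1,u))$. In the region of (2) we have $|y_r-\frac12|\ge2^{-b-4}$ for $r<b$. So the numbers $\operatorname{clip}(2^{b+5}(y_r-\frac12))$ are bits, and they determine the cell.

The rule can be simulated by NAND gates $\operatorname{clip}(5-3\alpha-3\alpha')$. For a bit $\alpha$, the product $\alpha(x_i+K+1)$ equals $\min(x_i+K+1,(2K+2)\alpha)$. The assigned functions are linear combinations of bits and such products. None of these gates is tied in the region of (2). Carrying $-z_r$ along with each $z_r$ makes the program monotone. □

**Lemma 5.2** *One can construct in polynomial time a monotone program on $[-K,K]^n$, with last gate $G$, such that every derivative $g$ of $G$ at a rational point $x$ satisfies the following.*

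1. *If $|x_i|=K$, then $g_i\operatorname{sign}x_i\ge\frac12$.*
2. *If $\|g\|\le\kappa$, then $x$ is marked or yields a solution.*
3. *If $x=p$ is marked, the tied gates are exactly $k$ min gates and $n-k$ max gates that evaluate $\lambda(x-p)$, and $g$ is the corresponding derivative of this formula.*

*Proof* Let $H$ be a sufficiently large integer and $h$ a sufficiently small negative power of $2$, both of polynomial length. Minima and maxima of several terms are evaluated from left to right.

*Fine layers.* For each $\nu\in\{-1,1\}^n$, use Lemma 5.1 on the grid with centers $q\in h\mathbf Z^n+h\nu/4$. Its *layer* is the minimum of the $2n$ affine functions

$$f(q)+\nabla f(q)^T(x-q)\pm\kappa(x_i-q_i), \tag{5.2}$$

followed by the $2n$ guard terms $H\big(\frac38\pm(x_i-q_i)/h\big)$.

Round the coefficients in (5.2) to multiples of a very small $2^{-b'}$. Add distinct constants from $(0,2^{-b'})$ to the $2n\cdot2^n$ outputs so obtained. For small $h$ and large $b'$, on each cube the gradients of (5.2) are within $2\kappa$ of $\nabla f(x)$. Their minimum is within $\kappa h/100$ of $f(x)-\kappa\|x-q\|_\infty$.

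Let $\tilde f$ be the maximum of the $2^n$ layers. Every $x$ is within $h/4$ of a center in some grid, so $\tilde f(x)\ge f(x)-0.26\kappa h$. A layer with $\|x-q\|_\infty\ge h/3$ is strictly smaller than this. Up to distance $7h/16$ this follows from (5.2), and beyond it a guard term is below $-H/16$.

For $\|x-q\|_\infty<h/3$, the guard terms exceed $H/24$ and play no role. Hence $|\tilde f-f|\le\kappa h\le\xi$, and every derivative of $\tilde f$ is within $2\kappa$ of $\nabla f(x)$.

*Coarse layer.* Use Lemma 5.1 on the cubes $Q_p$. Put $c_p=\|p\|_1$ if $p$ is marked, and $c_p=-H$ otherwise. The coarse layer is the minimum of

$$V=c_p+3\xi+\lambda(x-p)+\frac\gamma8\min\Big\{0,\ \tfrac1{16}\pm(x_i-p_i)\ \ (1\le i\le n)\Big\}$$

and the guard terms $H\big(\frac3{16}\pm(x_i-p_i)\big)$. Let $G$ be the maximum of $\tilde f$ and this layer.

Outside the marked sets $p+P$, the coarse layer is strictly below $\tilde f$. There $\|g-\nabla f(x)\|\le2\kappa$, and Proposition 4.1 gives (1) and (2).

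On a marked set we have $|\tilde f-c_p-\lambda(x-p)|\le2\xi$. Put $r=\|x-p\|_\infty$. For $r\ge\frac18$ we get $V\le\tilde f+5\xi-\gamma/128<\tilde f$. For $r\le\frac18$ the guard terms play no role, and for $r\le\frac1{16}$ we have $V>\tilde f$.

If $r\ge\frac1{16}$, then (5.1) places all derivatives of $\tilde f$ and of $V$ within $\gamma/4$ of the convex set $\Sigma(x-p)$. So $\|g\|\ge3\gamma/4$. If $0<r<\frac1{16}$, then $g$ is a derivative of $\lambda$ at a nonzero point. It lies in a facet, and $\|g\|\ge\gamma$. This completes (2).

Finally, a marked $p$ is at distance $h/4$ from a center in each fine grid, and is itself a center of the coarse grid. So no gate from Lemma 5.1 is tied at $p$. The added constants make the values of (5.2) at the integer point $p$ pairwise distinct. All remaining comparisons outside $\lambda$ are strict, which proves (3). □

### 5.2 From the program to a max-min function

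*Proof of Theorem 3.2* The upper bounds are Lemmas 3.2 and 3.3. For the lower bounds, take $k=1$ in case (1), an odd $k\notin S$ in case (2), and an even $k\notin S$ in case (3).

Regard the gates $z_1,\dots,z_R$ of Lemma 5.2 as independent variables, with $z_R$ the last gate. Write $\phi_r(x,z)$ for the maximum or minimum of $u_r,u_r'$ prescribed by gate $r$. Impose $x\in[-K,K]^n$ and $|z_r|\le\bar z_r$, with the $\bar z_r$ chosen successively so that $|\phi_r|<\bar z_r$ on the box.

Choose $\theta\in(0,1)$ so that $\theta\sum_r\|g_r\|\le\kappa$ for all derivatives $g_r$ of the gates. Put $o=z_R+\theta\sum_rz_r$ and

$$f^*(x,z)=\max\big\{o,\ o+M(\phi_1-z_1),\ \dots,\ o+M(\phi_R-z_R)\big\}, \tag{5.3}$$

with $M$ specified below. A min gate contributes one clause with two pieces. A max gate contributes two clauses with one piece each. All numbers have polynomial length. Rescaling the box to a cube preserves the notions of Definition 2.1.

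Let $(x,z)$ be a generalized KKT point. Let $\mu_r$ be $M$ times the total multiplier of the two pieces of gate $r$. Let $\bar u_r$ be the corresponding convex combination of $u_r,u_r'$, chosen arbitrarily if $\mu_r=0$. The $z_r$-component of (2.1) reads

$$\mu_r=\theta+\mathbf 1_{r=R}+\sum_{s>r}\mu_s\frac{\partial\bar u_s}{\partial z_r}+y_r^+-y_r^-, \tag{5.4}$$

where $y_r^\pm$ are the multipliers of the upper and lower bounds on $z_r$.

*The gates are evaluated exactly.* If $\mu_r>0$, a piece of gate $r$ is active. Then $z_r\le\phi_r<\bar z_r$, and so $y_r^+=0$. Downward induction in (5.4) now bounds $\sum\mu_r$ by a computable number of polynomial length that does not depend on $M$. Choose $M$ larger than this number.

The piece $o$ then has a positive multiplier and is active. Hence $z_r\ge\phi_r>-\bar z_r$ and $y_r^-=0$ for all $r$. By monotonicity, (5.4) gives $\mu_r\ge\theta>0$, so $z_r=\phi_r$ for every $r$. No bound on $z$ is active, and each $\bar u_r$ uses only inputs that attain $\phi_r$.

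*The point $x$ is marked or yields a solution.* The $\bar u_r$ define derivatives $g_r$ of the gates. For any $d\in\mathbf R^n$, the direction $(d,(g_r^Td)_r)$ annihilates the differential of every $\bar u_r-z_r$. Testing (2.1) against these directions gives

$$g_R+\theta\sum_rg_r+\sum y_\beta e_\beta=0,$$

where the last sum runs over the active bounds on $x$. By Lemma 5.2(1), there are no such bounds. So $\|g_R\|\le\kappa$, and Lemma 5.2(2) applies.

*At a marked $x$, the KKT point is nondegenerate of index $k$.* The active pieces are $o$, one piece for each untied gate, and two for each of the $n$ tied gates. Their number is $n+R+1$, one more than the dimension.

Suppose that all of them have the same derivative in a direction $(d,\zeta)$. Then $\zeta_r$ equals the derivative of every attaining input of gate $r$. The tied gates force $\ell_0(d)=\dots=\ell_n(d)$. Hence $d=0$, and then $\zeta=0$. This is the basis condition.

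The multiplier of $o$ and all the $\mu_r$ are positive. By Lemma 5.2(3), $g_R=\sum\pi_i\nabla\ell_i$, where $\pi_i$ is the product of the shares along the branch of $\lambda$ that leads to $\ell_i$. Since $\|g_R\|<\gamma$, every $\pi_i$ is positive. So both pieces of each tied gate have positive multipliers. The index is the number of tied min gates, which is $k$.

In cases (2) and (3), an answer to $\mathrm{Aff}(S)$ therefore cannot have $x$ marked, and it yields a solution. In case (1), a marked $x$ solves End-of-Line. Since $\psi$ has degree $(-1)^k$, the three lower bounds follow. □

## 6 An example and remarks

The lower bounds concern all ends at which paths arrive. For the linear homotopy

$$(1-t)\nabla f(x)+t(x-x^0)=0,$$

the path from $x^0$ can itself end at a nondegenerate local maximum, contrary to a statement quoted in [22, Remark 1].

**Example 1** Let $n=2$ and $x^0=(1,0)$, and use polar coordinates $(r,\theta)$. Choose a smooth $s(\theta)$ that equals $1/\theta$ near $0$ and is positive on $(0,\frac{3\pi}2)$, with $s'(\pi)>0$, $s(\frac{3\pi}2)=0$ and $s'(\frac{3\pi}2)<0$. Near the arc $r=1$, $0\le\theta\le\frac{3\pi}2$, put

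$$f=-\int_0^\theta s(u)\sin u\,du-s(\theta)(1-\cos\theta)(r-1)+\frac A2\cos\frac\theta2\,(r-1)^2 .$$

Extend $f$ smoothly so that it equals $\|x\|^2$ far away. On the arc we have $\nabla f=-s\,(x-x^0)$, so the arc solves the homotopy equation with $t=s/(1+s)$. Along it,

$$\partial_r\det(\nabla f,\ x-x^0)=A\cos\tfrac\theta2\sin\theta+s'(1-\cos\theta)^2+s\sin\theta .$$

The first term is positive except at $\theta=0$ and $\theta=\pi$, where the rest is positive. For large $A$ the arc is thus a regular path.

At its end, $f_{\theta\theta}=s'<0$, $f_{rr}=-A/\sqrt2$ and $f_{r\theta}=-s'$. For large $A$ this is a nondegenerate local maximum. The path is compact and transversal at both ends, so the paths from all nearby starting points end there as well.

**Remark 1** Suppose a homotopy, in any polynomial number of variables, can be discretized into oriented paths with polynomial-time pivots and a known start. If every arriving end solves $\mathrm{Crit}(n,\mathcal T)$ or $\mathrm{Aff}(S)$, then that problem is in PPADS. In case (3) of either theorem, this forces PLS $\subseteq$ PPADS.

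For $\mathrm{Crit}$ with $f$ given by an oracle, the obstruction is unconditional. Each evaluation of our hard function uses $O(1)$ values of $C$. By [9, Corollary 1], PLS has no black-box reduction to Sink-of-Line with polylogarithmic query cost and node length.

**Remark 2** The theorems do not exclude a guarantee that holds only on the path from the start and fails at other arriving ends. Finding the end of one designated path is PSPACE-complete in general [17], and such a guarantee would need more than the degree argument.

## 7 Conclusion and future work

For smooth objectives in fixed dimension $n\ge2$ and for affine max-min objectives, both on a cube and in the settings of Definitions 2.2 and 2.3, a requirement on the type of a stationary point has one of three complexities. Path following gives stationarity, its orientation gives an even index, and excluding any even type is PLS-complete.

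The lower bounds apply to every larger family of constrained min-max-min problems that contains these instances. Matching upper bounds for nonlinear max-min constraints remain to be established. It is also open whether some homotopy given by a fixed semialgebraic formula in finitely many derivatives has a designated path that generically ends at a local minimum.
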